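# A Large-update Interior Point Algorithm for SDP Problems With Polylogarithmically Many Factorizations and Õ(√m) Back-solves per Update

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a deterministic large-update interior point algorithm for semidefinite programming (SDP) with $m$ linearly independent constraints and matrices of order $n$. We work in exact real arithmetic and start from a strictly feasible point in the usual large-update neighborhood. The algorithm reaches duality gap $\varepsilon$ with $\mathcal O(\log^2n\,\log\log n\,\log\frac n\varepsilon)$ factorizations of Schur complement matrices and $\mathcal O(\sqrt m\,\log^{13}n\,\log\frac n\varepsilon)$ back-solves. From the same start, the bound on the number of factorizations is $\mathcal O(n^{3/4}\log\frac n\varepsilon)$ for the hyperbolic kernel function of Touil and Chikouche, and $\mathcal O(\sqrt n\log n\log\frac n\varepsilon)$ for self-regular kernel functions. Each of our inner iterations approximately minimizes a smooth convex function of $\tilde{\mathcal O}(\sqrt m)$ variables. Up to logarithmic factors, all inner iterations of one update together cost no more than one dense Newton system.

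**Keywords** Linear Semidefinite Programming; Primal-Dual Interior Point Methods; Large-update Methods; Lewis Weights; Complexity Analysis

**MR Subject Classification** 90C22; 90C51

## 1 Introduction

An iteration of a standard interior point method (IPM) for SDP forms a Schur complement matrix of order $m$, factors it, and solves one linear system with it. For dense data, forming and factoring cost far more than solving. An iteration bound is therefore mainly a bound on the number of factorizations.

For large-update methods the logarithmic barrier gives $\mathcal O(n\log\frac n\varepsilon)$ iterations. Peng et al. [17] obtained $\mathcal O(\sqrt n\log n\log\frac n\varepsilon)$ with self-regular kernel functions, and Bai et al. [3] developed the class of eligible kernels. Touil and Chikouche [21] introduced the hyperbolic kernel
$$\psi(t)=\frac{t^2-1}{2\sinh^2(1)}+\coth(t)-\coth(1)\tag{1.1}$$
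and proved the bound $\mathcal O(n^{3/4}\log\frac n\varepsilon)$. For linear programming (LP), a later hyperbolic kernel [7] matches the self-regular bound. The wide neighborhood method of Ai and Zhang [1], extended to SDP by Li and Terlaky [15], takes $\mathcal O(\sqrt n\log\frac n\varepsilon)$ iterations. Song and Zhang [18] recently extended the Lee–Sidford barrier [12] to SDP and obtained $\tilde{\mathcal O}(\sqrt m)$ Newton steps per halving of the gap.

In these methods the Newton matrix changes at every step. It can be maintained approximately [8, 19], or reused in quasi-Newton steps [6]. For LP, Jiang, Kyng and Zöcklein [9] need only one matrix inversion per large update. Cutting plane methods [13] avoid Schur complements, but apply the constraint operator $\tilde{\mathcal O}(m)$ times per halving.

We show that for general SDP, polylogarithmically many factorizations and $\tilde{\mathcal O}(\sqrt m)$ back-solves per update suffice simultaneously. The table omits the common factor $\log\frac n\varepsilon$.

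| Method | Newton matrices | Solves |
|---|---|---|
| Hyperbolic kernel [21] | $n^{3/4}$ | $n^{3/4}$ |
| Self-regular kernels [17] | $\sqrt n\log n$ | $\sqrt n\log n$ |
| Wide neighborhood [15] | $\sqrt n$ | $\sqrt n$ |
| Matrix Lee–Sidford barrier [18] | $\tilde{\mathcal O}(\sqrt m)$ | $\tilde{\mathcal O}(\sqrt m)$ |
| Corollary 5.6 | $\log^2n\log\log n$ | $\tilde{\mathcal O}(\sqrt m)$ |

We keep the problem and the starting assumption of [21], but change the algorithm. In particular, the line search becomes a minimization over a subspace of dimension $\tilde{\mathcal O}(\sqrt m)$, whose cost is bounded in Proposition 5.7. For $m>n$ our bound on solves exceeds $\sqrt n$. We do not claim a better total running time than [18, 19].

Several tools come from earlier work.

- The covering condition of Definition 3.1, its trace-power smoothing and the two-term form of the weight (3.4) have counterparts in [18].
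- Lemma 3.3 adapts the Cohen–Peng iteration [5] to Lewis bases of the trace class [20].
- Obtaining orthogonal gradients by subspace minimization is classical [16], and exponential finite barriers appear in [2].
- Exponential potentials with a quadratic correction are familiar from matrix martingales [22]. Stepping orthogonally to their gradients is used in discrepancy theory [14].
- Counting products with the data separately from other work follows [10].

The main new ingredient is Proposition 3.6. It absorbs the sum of $N$ orthonormal residuals into the primal matrix at a price polylogarithmic in $N$, where a direct estimate gives $\sqrt N$.

Section 2 collects preliminaries. Section 3 introduces the metrics that we use and proves their properties. Section 4 describes the algorithm, Section 5 derives its complexity, and Section 6 concludes.

We write $\mathbb S^n$ for the symmetric matrices, $\succeq$ for the semidefinite order, and $\langle A,B\rangle=\mathrm{tr}(A^TB)$. The Frobenius and operator norms are $\|\cdot\|$ and $\|\cdot\|_{\rm op}$. The symbol $\tilde{\mathcal O}$ hides powers of $\log n$. Throughout, $n\ge3$.

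## 2 Preliminaries

### 2.1 Matrices and Matrix Functions

We use the following standard facts [4]. The square root is operator monotone. The maps $V\mapsto V^{-1}$ for $V\succ0$, and $E\mapsto EWE$ for fixed $W\succeq0$, are operator convex. The function $\mathrm{tr}\exp$ is monotone. For $A,B\succeq0$ and an integer $p\ge1$, the quantity $\mathrm{tr}(AB)^p$ is monotone in each argument, and $\mathrm{tr}(AB)^p\le\mathrm{tr}(A^pB^p)$ (Lieb–Thirring).

The Golden–Thompson inequality $\mathrm{tr}\,e^{A+B}\le\langle e^A,e^B\rangle$, together with $e^{t-t^2}\le1+t$ for $|t|\le\frac12$, gives for symmetric matrices
$$\mathrm{tr}\,e^{A+K-K^2}\le\mathrm{tr}\,e^A+\langle e^A,K\rangle\qquad\text{if }\|K\|_{\rm op}\le\tfrac12.\tag{2.1}$$

Let $N=2^{l-1}$. The letter $J$ ranges over the dyadic intervals of $\{1,\dots,N\}$, and $\xi_J=\sum_{j\in J}\xi_j$. Each index lies in $l$ such intervals. Each interval $[1,k]$ is the disjoint union of its at most $l$ maximal dyadic subintervals. This gives the Rademacher–Menshov estimate, valid in any Euclidean space:
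$$\Big\|\sum_{j\le k}\xi_j\Big\|^2\le l\sum_J\|\xi_J\|^2.\tag{2.2}$$
We also need the usual bound on triangular truncation (cf. [11]).

**Lemma 2.1.** *Let an $N\times N$ block matrix be block upper triangular. Suppose that its diagonal blocks have operator norm at most 1. Suppose the same of every submatrix whose block row indices all precede its block column indices. Then the matrix has operator norm at most $l$.*

*Proof.* For each $J$ of length at least 2, take the submatrix with rows in the left half of $J$ and columns in its right half. These submatrices partition the strict upper triangle. Those of one length share no rows or columns, so their sum has norm at most 1. There are $l-1$ lengths, and the diagonal contributes at most 1. □

### 2.2 The Primal-dual Problem and the Measure of Work

We consider
$$(P)\ \ \min\{\langle C,X\rangle:\mathcal AX=b,\ X\succeq0\},\qquad(D)\ \ \max\{b^Ty:\mathcal A^*y+S=C,\ S\succeq0\},$$
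where $\mathcal AX=(\langle A_i,X\rangle)_{i=1}^m$. The $A_i\in\mathbb S^n$ are linearly independent, so $m<n^2$. We abbreviate $H(x)=\mathcal A^*x=\sum_ix_iA_i$.

A strictly feasible pair $(X^0,S^0)$ is given, and
$$\chi=\langle X^0,S^0\rangle/\lambda_{\min}(X^0S^0).$$
The duality gap of a feasible pair is $\langle X,S\rangle$. Two feasible pairs satisfy $\langle X-X',S-S'\rangle=0$, so
$$\langle X,S'\rangle\le\langle X,S\rangle+\langle X',S'\rangle.\tag{2.3}$$

We count two operations.

- A *factorization* adds a matrix $(\mathrm{tr}(A_iXA_jZ))_{ij}$ to zero or to a previously formed matrix, and factors the result $M$. It includes a bounded number of evaluations of
$$\Phi(Y)=\sum_{i,j}(M^{-1})_{ij}A_iYA_j.$$
Its dense cost is $\mathcal O(mn^3+m^2n^2)$, as for one iteration of [21].
- A *back-solve* consists of one application of $\mathcal A$, one solve with a factored $M$, and one application of $\mathcal A^*$. Its dense cost is $\mathcal O(mn^2)$.

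The algorithm accesses the $A_i$ only through these operations. Each vector $x$ is stored together with $H(x)$. Arithmetic is exact, and a spectral decomposition of order $k$ is charged $\mathcal O(k^3)$ operations.

## 3 The New Metrics and Their Properties

### 3.1 Frames

Consider a list $\mathcal F$ of triples $(U_i,\Pi_i,\omega_i)$. Here $U_i$ is a nonsingular $n\times n$ matrix, $\Pi_i$ is an orthogonal projector, and $\omega_i\ge1/n$. Put
$$B_i(x)=U_i^TH(x)U_i,\qquad x^TMx=\sum_i\frac{\|B_i(x)\Pi_i\|^2}{\omega_i},\qquad\bar X=\sum_iU_iU_i^T.$$
If $M\succ0$, we give $\mathbb R^m$ the inner product $(x,x')=x^TMx'$ and its norm $|x|$. Orthogonality and gradients in $\mathbb R^m$ refer to this inner product. The symbol $\sum_e$ denotes a sum over an orthonormal basis.

In this notation $\Phi(Y)=\sum_eH(e)YH(e)$. The map $\Phi$ is self-adjoint and order preserving. For $Y\succeq0$, the matrix $\Phi(Y)$ decreases as $M$ increases.

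**Definition 3.1.** *The list $\mathcal F$ is a* frame *if $M\succ0$ and*
$$\sum_e\Pi_iB_i(e)^2\Pi_i\preceq\omega_i^2I\quad\text{for all }i.\tag{3.1}$$
*It* covers *$S\succ0$ if $\Phi(S^{-1})\preceq S$.*

These notions are invariant under the scaling $A_i\to O^TA_iO$, $S\to O^TSO$, $X\to O^{-1}XO^{-T}$, $U_i\to O^{-1}U_i$, with $O$ nonsingular. We may thus scale any one slack to $I$. The weights $W$ below transform like $S$, and the matrices $E$ like $X$.

For a frame, write $\mathrm{sym}(Z)=\frac12(Z+Z^T)$ and define
$$\mathsf L(x)=\sum_i\frac{U_i\,\mathrm{sym}(B_i(x)\Pi_i)\,U_i^T}{\omega_i},\qquad\mathsf Q(x,x')=\sum_i\frac{U_i\Pi_i\,\mathrm{sym}(B_i(x)B_i(x'))\,\Pi_iU_i^T}{\omega_i^2}.$$
Define also a symmetric bilinear product and two block diagonal matrices:
$$x*x'=M^{-1}\mathcal A\,\mathsf Q(x,x'),\qquad F(x)=\bigoplus_i\frac{B_i(x)\Pi_i}{\sqrt{\omega_i}},\qquad G(x)=\bigoplus_i\frac{\Pi_iB_i(x)\Pi_i}{\omega_i}.$$
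Taking traces shows that
$$\mathcal A\,\mathsf L(x)=Mx,\qquad\|F(x)\|=|x|,\qquad(x*x',a)=\langle F(x)G(a),F(x')\rangle.\tag{3.2}$$

Call a sequence $(x_k)$ *$c$-bounded* if $\sum_k(x_k,a)^2\le c^2|a|^2$ for all $a$. Equivalently, the operator with columns $x_k$ has norm at most $c$. Orthonormal sequences are 1-bounded.

**Lemma 3.2.** *Let $\mathcal F$ be a frame and let $(x_k)$ be 1-bounded. Then*

(i) $\sum_k\mathsf Q(x_k,x_k)\preceq\bar X$ *and* $\sum_kG(x_k)^2\preceq I$;

(ii) $\sum_k\|F(x_k)G(a)\|^2\le|a|^2$ *and* $\sum_k\langle Y,F(x_k)\rangle^2\le\|Y\|^2$ *for all $a$ and $Y$;*

(iii) $2c\,\mathsf L(x)\preceq c^2\bar X+\mathsf Q(x,x)$ *for $c>0$, and* $\pm\mathsf L(x)\preceq|x|\bar X$.

*Proof.* Every nonnegative quadratic form $\varphi$ satisfies $\sum_k\varphi(x_k)\le\sum_e\varphi(e)$. So (3.1) holds with $(x_k)$ in place of the basis. This gives (i), since $(\Pi B\Pi)^2\preceq\Pi B^2\Pi$. It also gives
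$$\sum_k\|F(x_k)G(a)\|^2\le\sum_i\|\Pi_iB_i(a)\Pi_i\|^2/\omega_i\le|a|^2.$$
The rest of (ii) holds because $F$ is an isometry.

For (iii), expand $\sum_iU_iZ_i^TZ_iU_i^T\succeq0$ with $Z_i=cI-B_i(x)\Pi_i/\omega_i$. For the last claim, take $c=|x|$ and use $\mathsf Q(x,x)\preceq|x|^2\bar X$. □

### 3.2 Enlarging a Frame

**Lemma 3.3.** *Let $\mathcal F$ be a frame or the empty list, and let $X=UU^T\succ0$. With $\mathcal O(\log\log n)$ factorizations we can append at most $r_0=\log_2(12mn)$ triples $(U,\Pi_i,\omega_i)$ so that the result is a frame $\mathcal F_+$ with*
$$x^TM_+x\ge\frac{\|U^TH(x)U\|^2}{24m},\qquad\mathrm{tr}\big(U^T\Phi_+(X)U\big)^{1/2}\le24m.\tag{3.3}$$

We call $\mathcal F_+$ the *extension of $\mathcal F$ by $X$*.

*Proof.* Let $B(x)=U^TH(x)U$. For $\Omega\succ0$ put $\Sigma(\Omega)=\sum_eB(e)^2$, where the basis is orthonormal for the form $x^TMx+\mathrm{tr}(B(x)\Omega^{-1}B(x))$. Then $\langle\Omega^{-1},\Sigma(\Omega)\rangle\le m$. Moreover, $\Omega'\preceq c\,\Omega$ with $c\ge1$ implies $\Sigma(\Omega')\preceq c\,\Sigma(\Omega)$.

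Set $\Omega_0=I$ and $\Omega_{k+1}=(n^{-2}I+\Sigma(\Omega_k))^{1/2}$. We have $n^{-1}I\preceq\Omega_1\preceq nI$. By operator monotonicity and induction, $\Omega_k$ and $\Omega_{k+1}$ are within a factor $n^{2^{-k}}$ of each other. Take $k=\lceil\log_2\log_2n\rceil$, so that this factor is at most 2, and put $\Omega=\Omega_{k+1}$. Then $\Sigma(\Omega_k)\preceq\Omega^2$ and
$$\mathrm{tr}\,\Omega=\langle\Omega^{-1},n^{-2}I+\Sigma(\Omega_k)\rangle\le1+2m.$$

Round the eigenvalues of $4\Omega$ up to powers of two. This gives a spectral decomposition $\tilde\Omega=\sum_i\omega_i\Pi_i$, which defines the new triples. Since $\tilde\Omega\preceq8\Omega\preceq16\Omega_k$,
$$U^T\Phi_+(X)U=\Sigma(\tilde\Omega)\preceq16\Omega^2\preceq\tilde\Omega^2,\qquad\mathrm{tr}\,\tilde\Omega\le24m.$$
This proves (3.3), and (3.1) for the new triples. Their number is at most $r_0$, because $4/n\le\omega_i\le24m$. The old triples keep (3.1), because $M_+\succeq M$. □

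Fix $p=\lceil\log_2n\rceil$ and $\nu=200m$, and put
$$\rho(\mathcal F,S)=\big(\mathrm{tr}(S^{-1}\Phi(S^{-1}))^p\big)^{1/p}.$$
If $\rho\le1$, then $\mathcal F$ covers $S$. Otherwise scale $S$ to $I$ and define
$$\Xi=\Phi(I),\qquad W_0=\Xi^p/\rho^p,\qquad W_1=\Phi(W_0)/\rho,\qquad W=\nu(W_0+W_1).\tag{3.4}$$
Here $\mathrm{tr}\,W_0=1$ and $\mathrm{tr}\,W_1=\langle W_0,\Xi\rangle/\rho\le1$. Hence $\langle W,S^{-1}\rangle\le2\nu$.

**Lemma 3.4.** *Let $\rho=\rho(\mathcal F,S)>1$ and let $W$ be given by (3.4). Suppose that positive definite matrices $S_+,E,X$ satisfy $S_+^{-1}\preceq E\preceq S^{-1}$ and $X\succeq EWE$. Then the extension of $\mathcal F$ by $X$ satisfies $\rho(\mathcal F_+,S_+)^p\le\frac{35}{36}\rho^p$.*

*Proof.* Take $S=I$ and write $\rho(\mathcal F_+,S_+)^p=(1-\xi)\rho^p$. By monotonicity, this number is at most $\mathrm{tr}\,\Xi'^p$ for each of
$$\Xi'=\Xi^{1/2}E\,\Xi^{1/2},\qquad\Xi'=\Phi(E),\qquad\Xi'=\Phi_+(I).$$
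Each $\Xi'$ has the form $\Xi^{1/2}K\Xi^{1/2}$ with $0\preceq K\preceq I$, and $K=E$ in the first case. The Lieb–Thirring inequality gives $\mathrm{tr}\,\Xi'^p\le\langle\Xi^p,K\rangle$. Therefore
$$\langle W_0,I-K\rangle\le\xi,\qquad\langle W_0,\Xi-\Xi'\rangle=\langle W_0\Xi,I-K\rangle\le\rho\xi.$$
The power mean inequality gives $\langle W_0,\Xi\rangle\ge\rho n^{-1/p}\ge\rho/2$. The three cases thus yield
$$\langle W_0,I-E\rangle\le\xi,\qquad\langle W_1,I-E\rangle\le\xi,\qquad\langle W_0,\Phi_+(I)\rangle\ge\rho(\tfrac12-\xi).\tag{3.5}$$

Let $e$ run over an $M_+$-orthonormal basis, and form the block rows
$$Z_0=[H(e)W_0^{1/2}]_e,\qquad Z_1=[H(e)EW_0^{1/2}]_e.$$
Then $Z_0Z_0^T\preceq\rho W_1$ and $\|Z_0\|^2=\langle W_0,\Phi_+(I)\rangle\le\rho$. By (3.5) and $(I-E)^2\preceq I-E$,
$$\|(I-E)Z_0\|^2\le\rho\xi,\qquad\|Z_0-Z_1\|^2=\langle(I-E)W_0(I-E),\Phi_+(I)\rangle\le\rho\xi.$$
Hence $\|Z_0-EZ_1\|\le2\sqrt{\rho\xi}$.

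Next, $EZ_0Z_0^TE\preceq(\rho/\nu)UU^T$ and $Z_1Z_1^T\preceq\Phi_+(X)/\nu$. By the duality of the operator and trace norms, and by (3.3),
$$\langle EZ_0,Z_1\rangle\le\|U^{-1}EZ_0\|_{\rm op}\,\mathrm{tr}(U^TZ_1Z_1^TU)^{1/2}\le\frac{24m\sqrt\rho}{\nu}\le\frac\rho8.$$
Thus $\rho(\frac12-\xi)\le\|Z_0\|^2\le2\rho\sqrt\xi+\rho/8$. This forces $\xi>1/36$. □

### 3.3 Absorbing Orthonormal Residuals

For orthonormal $h_1,\dots,h_N$, Lemma 3.2 gives only $\mathsf L(\sum_kh_k)\preceq\sqrt N\,\bar X$. To improve this, we use the first inequality of Lemma 3.2(iii). The diagonal terms of $\mathsf Q$ are bounded by $\bar X$. Its cross terms define a new sequence, which we treat recursively. The next lemma keeps that sequence bounded.

Let $N=2^{l-1}$, let $z_1,\dots,z_N$ be 1-bounded, and put
$$q_k=\sum_{j\le k}z_j,\qquad w_k=q_{k-1}*z_k.$$
Let $a_1,\dots,a_N$ be pairwise orthogonal, each of length 0 or 1, with $w_k\in\mathrm{span}(a_1,\dots,a_k)$. Define $c_k\in\mathbb R^m$ by $(c_k,x)=(q_k*x,a_k)$ for all $x$.

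Define linear maps $T_k,\Theta_k$ from $\mathbb R^N$ to matrices, and $K_k\in\mathbb S^N$, by
$$T_k\alpha=F(z_k)\,G\Big(\sum_{j<k}\alpha_ja_j\Big),\qquad\Theta_k=\sum_{J\ni k}T_{J\cap[1,k-1]},\qquad K_k=\Theta_k^*T_k+T_k^*\Theta_k.$$
With $\zeta=1/(20l^4)$, consider the conditions
$$\Big(z_k,\sum_{J\ni k}z_{J\cap[1,k-1]}\Big)=0,\qquad\Big\langle K_k,\ \exp\sum_{j<k}(\zeta K_j-\zeta^2K_j^2)\Big\rangle=0.\tag{3.6}$$
Given the data with indices below $k$, both are homogeneous linear equations in $z_k$.

**Lemma 3.5.** *Suppose that (3.6) holds for all $k$.*

(i) *We have $\sum_k|c_k|^2\le l^2\sum_k|z_k|^2$.*

(ii) *Suppose also that, for every $k$, $|(w_k,a_k)|\le1$ and $\sum_{j\le k}(c_j,v)^2\le|v|^2$ for all $v\in\mathrm{span}(z_{k+1},\dots,z_N)$. Then $(w_k)$ is $6l^3$-bounded.*

*Proof.* The first condition in (3.6) gives $\sum_J|z_J|^2=l\sum_k|z_k|^2$. By (3.2), (2.2) and Lemma 3.2(i),
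$$\sum_k|c_k|^2\le\sum_k\|F(q_k)G(a_k)\|^2\le l\sum_J\sum_k\|F(z_J)G(a_k)\|^2\le l\sum_J|z_J|^2.$$
This proves (i).

For (ii), let $\alpha\in\mathbb R^N$ be a unit vector. By (2.2) and Lemma 3.2,
$$\sum_k\|T_k\alpha\|^2\le l\sum_J\sum_{j\in J}\alpha_j^2=l^2,\qquad\sum_k\|T_k^*Y\|^2\le\sum_j\|YG(a_j)\|^2\le\|Y\|^2.\tag{3.7}$$
We first show by induction that
$$\Gamma_k:=\sum_JT_{J\cap[1,k]}^*T_{J\cap[1,k]}=\sum_{j\le k}(K_j+l\,T_j^*T_j)\preceq25l^5I.\tag{3.8}$$

Assume (3.8) for indices below $k$. For $j\le k$, the Cauchy–Schwarz inequality gives $\|\Theta_j\|_{\rm op}^2\le25l^6$. So (3.7) yields $\sum_{j\le k}\|\Theta_j^*T_j\alpha\|^2\le25l^8$.

Also, $\Theta_j$ is a combination of the maps $T_J$ over the maximal dyadic subintervals of $[1,j-1]$, with coefficients in $[0,l]$. Hence
$$\sum_{j\le k}\|T_j^*\Theta_j\alpha\|^2\le l^3\sum_{J\subset[1,k-1]}\sum_j\|T_j^*T_J\alpha\|^2\le l^3\,\alpha^T\Gamma_{k-1}\alpha\le25l^8.$$
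It follows that $\sum_{j\le k}K_j^2\preceq100l^8I$, that is, $\zeta^2\sum_{j\le k}K_j^2\preceq\frac14I$.

By (2.1) and the second condition in (3.6),
$$\mathrm{tr}\exp\sum_{j\le k}(\zeta K_j-\zeta^2K_j^2)\le N.$$
Therefore $\sum_{j\le k}K_j\preceq\zeta^{-1}(\ln N+\frac14)I\preceq20l^5I$. Together with (3.7), this proves (3.8).

It remains to bound the norm of the upper triangular matrix with entries $(w_k,a_j)$, where $j$ is the row index. For $j<k$,
$$(w_k,a_j)=(c_j,z_k)+\sum_{j<i<k}\langle F(z_i)G(a_j),F(z_k)\rangle.$$
By the hypotheses of (ii), the diagonal and the terms $(c_j,z_k)$ form a matrix to which Lemma 2.1 applies. Its norm is at most $l$. Combining the rows of the remaining matrix with coefficients $\alpha_j$ gives a vector of squared length
$$\sum_k\Big\langle\sum_{i<k}T_i\alpha,F(z_k)\Big\rangle^2\le l\sum_J\sum_k\langle T_J\alpha,F(z_k)\rangle^2\le l\,\alpha^T\Gamma_N\alpha\le25l^6.$$
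So the total norm is at most $l+5l^3\le6l^3$. □

**Proposition 3.6.** *Given a frame, $S_0\in\mathbb S^n$ and $N=2^{l-1}$, there is a deterministic procedure with the following properties. At step $k=1,\dots,N$ it issues at most $2l^2+1$* guard vectors. *It then receives any unit vector $h_k$ orthogonal to them and to $h_1,\dots,h_{k-1}$, and accepts or rejects it. Each step uses $\mathcal O(l^4)$ back-solves.*

*The set $\mathcal I$ of accepted steps has at least $N/2$ elements, and the procedure returns $Y\in\mathbb S^n$ with*
$$\mathcal AY=M\sum_{k\in\mathcal I}h_k,\qquad\langle Y,S_0\rangle=0,\qquad Y\preceq51\,l^7\bar X.$$

*Proof.* **Construction.** There are layers $i=0,\dots,l-1$, each with channels $s=0,\dots,l-1$. Each channel keeps its own copy of the data of Lemma 3.5. Each layer keeps subspaces
$$\mathbb R^m=\mathcal B_0\supseteq\mathcal B_1\supseteq\dots\supseteq\mathcal B_l,$$
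with $\mathcal B_1=\{0\}$ initially. Let $P_{s,k}$ be the orthogonal projector onto $\mathcal B_s$ at the start of step $k$, in the layer considered.

Starting from $x_k^0=h_k$, compute the tentative values
$$z_k^{i,s}=\frac{(P_{s,k}-P_{s+1,k})x_k^i}{2l},\qquad w_k^{i,s}=q_{k-1}^{i,s}*z_k^{i,s},\qquad x_k^{i+1}=\frac1{6l^4}\sum_sw_k^{i,s},$$
$$Z_k^i=\frac1{12l^4}\sum_s\mathsf Q(q_{k-1}^{i,s},z_k^{i,s})-\frac12\mathsf L(x_k^{i+1}),\qquad Y_k=\mathsf L(x_k^0)-\sum_i2^{-i}Z_k^i.$$
These are linear in $h_k$, with coefficients known before step $k$. So (3.6) in all channels and the equation $\langle Y_k,S_0\rangle=0$ are $2l^2+1$ homogeneous linear equations in $h_k$. The guard vectors are their normals.

In each channel, let $a_k$ be the normalized component of the tentative $w_k$ orthogonal to $a_1,\dots,a_{k-1}$. Put $a_k=0$ if that component vanishes. Accept the step if $(w_k,a_k)\le1$ in every channel. Otherwise replace all tentative values, including $x_k^0$, by zero, but keep the vectors $a_k$.

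Then compute $q_k$ and $c_k$ in each channel. Finally, in each channel $s$, as long as some unit $v\perp\mathcal B_{s+1}$ has $\sum_{j\le k}(c_j,v)^2>1$, adjoin $v$ to $\mathcal B_1,\dots,\mathcal B_{s+1}$. After step $N$, return $Y=\sum_kY_k$.

By (3.2), the map $z\mapsto q*z$ and its adjoint each cost one back-solve. A guard vector is obtained by applying adjoints backwards through the layers, at a cost of $\mathcal O(l^2)$ back-solves. This gives $\mathcal O(l^4)$ per step.

**Boundedness.** The sequence $x^0$ is 1-bounded. Suppose that $x^i$ is 1-bounded. Apply Lemma 2.1 to the blocks $(P_{s,j}-P_{s,j-1})x_k^i$ for $j\le k$, with $P_{s,0}=0$. It shows that $(P_{s,k}x_k^i)_k$ is $l$-bounded, so $z^{i,s}$ is 1-bounded.

The acceptance test and the enlargement rule give the hypotheses of Lemma 3.5(ii), because all later $z$'s of channel $s$ are orthogonal to the current $\mathcal B_{s+1}$. Hence $x^{i+1}$ is 1-bounded.

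**The last subspace stays zero.** Fix a layer. By Lemma 3.5(i) and the orthogonality of the channel components,
$$\sum_{s'\ge s}\sum_k|c_k^{i,s'}|^2\le\frac14\sum_k|P_{s,k}x_k^i|^2\le\frac{d_s}4,\tag{3.9}$$
where $d_0=N$, and $d_s$ is the final dimension of $\mathcal B_s$ for $s\ge1$.

The vectors adjoined by one channel are orthonormal, so their number is at most that channel's $\sum_k|c_k|^2$. Only channels $s'\ge s$ enlarge $\mathcal B_{s+1}$. Thus $d_{s+1}\le d_s/4$ and $d_l=0$. Consequently $x_k^i=2l\sum_sz_k^{i,s}$.

**Few steps are rejected.** At a rejected step $k$, let $i$ be the lowest layer in which the test fails. Apply the boundedness argument to the layers below $i$, with the tentative step appended and zeros afterwards. It shows that the tentative $x_k^i$ has length at most 1.

In the failing channel $q_k=q_{k-1}$, so the tentative values satisfy
$$1<(w_k,a_k)=(c_k,z_k)\le|c_k|/(2l).$$
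By (3.9), the sum of $|c_k|^2$ over all steps, layers and channels is at most $lN/4$. Hence at most $N/(16l)$ steps are rejected.

**The matrix $Y$.** By (3.2), $\mathcal AZ_k^i=0$, which gives the formula for $\mathcal AY$. The guard vectors ensure $\langle Y,S_0\rangle=0$. In every channel, Lemma 3.2 gives
$$2c\,\mathsf L(q_N)\preceq(c^2+1)\bar X+2\sum_k\mathsf Q(q_{k-1},z_k).$$
Take $c=24l^5$, multiply by $l/c$, and sum over the channels of layer $i$. With $\bar x^i=\sum_kx_k^i$, we obtain
$$\mathsf L(\bar x^i)\preceq25l^7\bar X+\tfrac12\mathsf L(\bar x^{i+1})+\sum_kZ_k^i.$$
Summing these inequalities with weights $2^{-i}$ gives $Y\preceq50l^7\bar X+2^{-l}\mathsf L(\bar x^l)$. Since $|\bar x^l|\le N<2^l$, Lemma 3.2(iii) finishes the proof. □

## 4 The Primal-dual Interior Point Algorithm for SDP

Recall that $\nu=200m$, $p=\lceil\log_2n\rceil$ and $r_0=\log_2(12mn)$. Put $\kappa=100\nu$ and choose the other parameters as follows.

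- $\eta$ is the least integer with $\eta\ge100$ and $e^{\eta/100}\ge3\eta n\kappa$.
- $R$ is the least positive integer with $R\ge2+36p\ln(10^6mn/\delta^2)$, where $D=2R^2r_0$ and $\delta=1/(2000D)$.
- $N=2^{l-1}$ is the least power of two with $N^2\ge1224\,\eta\kappa l^7/\delta$.

Then
$$\eta,\,l=\mathcal O(\log n),\qquad R=\mathcal O(\log^2n),\qquad D=\mathcal O(\log^5n),\qquad N=\mathcal O(\sqrt m\log^7n).\tag{4.1}$$

A *state* consists of a strictly feasible dual slack $S_0$, a frame $\mathcal F$ covering $S_0$, and numbers $\mu,u>0$ such that
$$\mathcal A\bar X=\frac u\mu\,b,\qquad\langle\bar X,S_0\rangle\le u\kappa.\tag{4.2}$$
Its iterate $(\mu\bar X/u,S_0)$ is strictly feasible and has gap at most $\kappa\mu$.

The inner procedure uses the current state. Its arguments are $S'\succ0$ and $W\succeq0$ with $\langle W,S'^{-1}\rangle\le2\nu$. Scale $S_0$ to $I$. Given orthonormal $h_1,\dots,h_{k-1}$, put
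$$S_k(y)=I-H(y)+\frac1\eta\sum_{j<k}H(h_j)^2,\qquad V_k(y)=S'+S_k(y)+0.02I.$$
On the domain $S_k(y)\succ-0.02I$, define the convex proximity function
$$f_k(y)=-\frac{b^Ty}\mu+\frac1{\eta n}\mathrm{tr}\,e^{-\eta S_k(y)}+\langle W,V_k(y)^{-1}\rangle.$$
Its gradient is $M^{-1}(\mathcal AX_k(y)-b/\mu)$, where
$$X_k(y)=\tfrac1ne^{-\eta S_k(y)}+V_k(y)^{-1}WV_k(y)^{-1}.$$

**Algorithm 1.** Inner$(S',W)$

1. Set $\mathcal U:=\{0\}$ and $\tilde y_1:=0$. Start the procedure of Proposition 3.6.
2. For $k=1,\dots,N$ (inner iteration):
   - Adjoin the guard vectors of step $k$ to $\mathcal U$.
   - Minimize $f_k$ over $\mathcal U$ approximately. That is, find $y_k\in\mathcal U$ with $f_k(y_k)\le f_k(\tilde y_k)$ such that the projection $v_k$ of the gradient onto $\mathcal U$ has $|v_k|\le\delta$.
   - Write the gradient as $v_k+\gamma_kh_k$, with $\gamma_k\ge0$, $h_k\perp\mathcal U$ and $|h_k|=1$. If the gradient lies in $\mathcal U$, leave the loop.
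   - Pass $h_k$ to the procedure, adjoin it to $\mathcal U$, and set $\tilde y_{k+1}:=y_k-h_k/(2\eta)$.
3. Put $\Lambda=\sum_{k\in\mathcal I}1/\gamma_k$, $\pi_k=1/(\Lambda\gamma_k)$ for $k\in\mathcal I$, and $\hat Y=Y/\Lambda$. If the loop was left early at step $k$, use instead the single weight $\pi_k=1$ and $\hat Y=0$.
4. Let $\hat X,\hat y,\hat v$ be the $\pi$-averages of $X_k(y_k),y_k,v_k$. Return
$$X=\hat X+3\delta\bar X-\hat Y-\mathsf L(\hat v),\qquad S=I-H(\hat y)/1.03.$$

An outer iteration calls Inner repeatedly with the old state, and builds the next frame from the results.

**Algorithm 2.** Primal-dual algorithm for SDP

**Input:** a strictly feasible pair $(X^0,S^0)$ and an accuracy $\varepsilon>0$.

Put $\lambda=\lambda_{\min}(X^0S^0)$, and let $\mathcal F$ be the single triple $((mX^0/\lambda)^{1/2},I,m)$. Set $S_0:=S^0$, $\mu:=\langle X^0,S^0\rangle/\kappa$ and $u:=m\mu/\lambda$.

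**While** $\kappa\mu>\varepsilon$ (outer iteration):

1. Set $(X,S):=$ Inner$(S_0,0)$. Let $\mathcal F'$ be the extension of the empty list by $X$. Set $S':=2S$ and $j:=1$.
2. While $\rho(\mathcal F',S')>1$:
   - Compute $W$ from (3.4) for $(\mathcal F',S')$, and set $(X,S):=$ Inner$(S',W)$.
   - Extend $\mathcal F'$ by $X$, and set $S':=S'+2S$ and $j:=j+1$.
3. Set $\mu_+:=\mu/2$ if $u\le32D$, and $\mu_+:=8\mu$ otherwise.
4. With $r$ the number of triples in $\mathcal F'$, set $u:=2jr(1+3\delta u)\mu_+/\mu$. Then set $\mu:=\mu_+$ and $S_0:=S'/(2j)$. Let $\mathcal F$ be $\mathcal F'$ with every $U_i$ multiplied by $\sqrt{2j}$.

**Output:** $(\mu\bar X/u,S_0)$.

We shall see that $\mu$ increases only during an initial phase. After that, every outer iteration is a large update with $\theta=\frac12$.

## 5 Complexity Result

### 5.1 Decrease of the Proximity Function During an Inner Iteration

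In Sections 5.1 and 5.2 we take $S_0=I$. Since $\mathcal F$ covers $I$ and the $h_j$ are orthonormal,
$$\sum_jH(h_j)^2\preceq I.\tag{5.1}$$

**Lemma 5.1.** *On the domain of $f_k$ we have $b^Ty/\mu\le2\kappa$ and $f_k(y)\ge-2\kappa$. If $f_k(y)\le3\nu$, then*
$$S_k(y)\succeq-0.01I,\qquad-b^Ty/\mu\le3\nu,\qquad|y|\le5u\kappa.$$

*Proof.* On the domain, (5.1) gives $H(y)\preceq2I$. By (4.2), $b^Ty/\mu=\langle\bar X,H(y)\rangle/u\le2\kappa$. The other terms of $f_k$ are nonnegative, so $f_k\ge-2\kappa$.

If $f_k(y)\le3\nu$, then $-b^Ty/\mu\le3\nu$ and $\mathrm{tr}\,e^{-\eta S_k(y)}\le3\eta n\kappa\le e^{\eta/100}$. Finally, by Lemma 3.2(iii),
$$|y|^2=\langle\mathsf L(y),2I\rangle-\langle\mathsf L(y),2I-H(y)\rangle\le|y|\langle\bar X,4I-H(y)\rangle\le|y|\,u(4\kappa+3\nu).\qquad\square$$

The sublevel set $\{f_k\le3\nu\}$ is therefore a compact subset of the domain. So $y_k$ exists whenever $f_k(\tilde y_k)\le3\nu$. We have $f_1(0)\le1+2\nu\le3\nu$, and the next lemma propagates this bound.

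**Lemma 5.2.** *Every completed inner iteration satisfies $f_{k+1}(\tilde y_{k+1})\le f_k(y_k)-\gamma_k/(2\eta)$.*

*Proof.* Put $K=H(h_k)/(2\eta)$, so that $\|\eta K\|_{\rm op}\le\frac12$. Then
$$S_{k+1}(\tilde y_{k+1})=S_k(y_k)+K+4\eta K^2\succeq-0.015I,$$
and $\tilde y_{k+1}$ lies in the domain. By (2.1) and monotonicity, the exponential term changes by at most $-\langle\frac1ne^{-\eta S_k(y_k)},K\rangle$.

Let $V=V_k(y_k)$, so that $V\succeq I/\eta$. Then $\|V^{-1/2}KV^{-1/2}\|_{\rm op}\le\frac12$ and $4\eta K^2\succeq2KV^{-1}K$. The scalar inequality $(1+t+2t^2)^{-1}\le1-t$ for $|t|\le\frac12$ now gives
$$(V+K+4\eta K^2)^{-1}\preceq V^{-1}-V^{-1}KV^{-1}.$$
Adding the three terms of $f$, the total change is at most
$$\frac{b^Th_k}{2\eta\mu}-\langle X_k(y_k),K\rangle=-\frac{\gamma_k}{2\eta}.\qquad\square$$

### 5.2 Output of the Inner Procedure

**Lemma 5.3.** *Put $\vartheta=1+3\delta u$. The output $(X,S)$ of Inner$(S',W)$ has the following properties.*

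(i) *The pair $(\mu X/\vartheta,S)$ is strictly feasible, $X\succeq\delta\bar X$, and $2S\succeq S_0/100$.*

(ii) *There is a matrix $E$ with $(S'+2S)^{-1}\preceq E\preceq S'^{-1}$ and $X\succeq EWE$.*

(iii) *The gap of this pair is at most $(0.09+10\delta u/\vartheta)\kappa\mu$.*

*Proof.* Suppose that all $N$ steps are completed. Lemmas 5.1 and 5.2 give $\sum_k\gamma_k\le6\eta\kappa$. By the Cauchy–Schwarz inequality,
$$\Lambda\ge\frac{(N/2)^2}{6\eta\kappa}\ge\frac{51l^7}\delta.$$
Proposition 3.6 then gives
$$\hat Y\preceq\delta\bar X,\qquad\mathrm{tr}\,\hat Y=0,\qquad\mathcal A\hat X=b/\mu+M\hat v+\mathcal A\hat Y.$$
These relations also hold after an early exit. Since $\pm\mathsf L(\hat v)\preceq\delta\bar X$, we get
$$\mathcal AX=\vartheta b/\mu,\qquad X\succeq\hat X+\delta\bar X,\qquad\mathrm{tr}\,X\le\mathrm{tr}\,\hat X+4\delta u\kappa.\tag{5.2}$$
By (5.1) and Lemma 5.1,
$$1.03\,S\succeq\sum_k\pi_k(S_k(y_k)+0.02I)\succeq0.01I.$$
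This proves (i). Part (ii) follows with $E=\sum_k\pi_kV_k(y_k)^{-1}$, by the operator convexity of the inverse and of $E\mapsto EWE$.

For (iii), write $X_k=X_k(y_k)$. We have $te^{-\eta t}\le1$ for all real $t$, $S_k(y_k)\preceq V_k(y_k)$, and $V_k(y_k)\succeq S'$. Hence
$$\langle X_k,I-H(y_k)\rangle\le\langle X_k,S_k(y_k)\rangle\le1+\langle W,S'^{-1}\rangle\le3\nu.$$
Because $h_k\perp y_k$,
$$\mathrm{tr}\,X_k-b^Ty_k/\mu=\langle X_k,I-H(y_k)\rangle+(v_k,y_k)\le3\nu+5\delta u\kappa.$$
Average this inequality, and use (5.2) and $-b^T\hat y/\mu\le3\nu$. We obtain
$$\mathrm{tr}\,X-\vartheta b^T\hat y/\mu\le3\nu+10\delta u\kappa.$$
Since $b^T\hat y/\mu\le2\kappa$, it follows that
$$\langle X,S\rangle=\mathrm{tr}\,X-\frac{\vartheta b^T\hat y}{1.03\mu}\le3\nu+10\delta u\kappa+0.06\vartheta\kappa.$$
Multiply by $\mu/\vartheta$ and use $3\nu=0.03\kappa$. □

### 5.3 Iteration Complexity

**Lemma 5.4.** *An outer iteration calls Inner at most $R$ times and produces a state. The new value of $u$ is at most $D$ if $u\le32D$, and at most $u/2$ otherwise.*

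*Proof.* After step 1, the bounds (3.3), $X\succeq\delta\bar X$ and $\omega_i\ge1/n$ give
$$x^TM'x\ge\frac{\delta^2}{24m}\mathrm{tr}(\bar XH(x))^2\ge\frac{\delta^2}{24m}\sum_i\|B_i(x)\|^2\ge\frac{\delta^2}{24mn}x^TMx.$$
Also $S'\succeq S_0/100$, and $\mathcal F$ covers $S_0$. Hence $\Phi'(S'^{-1})\preceq24\cdot10^4mn\,\delta^{-2}S'$, and so $\rho(\mathcal F',S')\le10^6mn/\delta^2$.

By Lemmas 5.3(ii) and 3.4, each pass of step 2 multiplies $\rho^p$ by at most $35/36$. The loop therefore ends with $j\le R$, and $\mathcal F'$ then covers $S'$. Moreover $r\le Rr_0$, so $2jr\le D$.

The rescaling in step 4 multiplies $M'$ by $4j^2$. It preserves (3.1), and the new frame covers $S'/(2j)$.

By Lemma 5.3(iii), each pair returned by Inner has gap at most $\kappa\mu/4$ if $u\le32D$, and at most $4\kappa\mu$ otherwise. In both cases this is $\kappa\mu_+/2$. The new $S_0$ is the average of the returned slacks. By the choice of the new $u$, the new $\mu\bar X/u$ is a convex combination of the returned primal feasible matrices. So (2.3) gives (4.2) for the new state.

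Finally, the new $u$ is at most $D(1+3\delta u)\mu_+/\mu$. In the first case this is at most $D$. In the second it is at most $8D+0.012u\le u/2$. □

**Theorem 5.5.** *Let the $A_i$ be linearly independent, let $(X^0,S^0)$ be strictly feasible, and let $0<\varepsilon<\langle X^0,S^0\rangle$. In exact arithmetic, Algorithm 2 returns a strictly feasible pair with duality gap at most $\varepsilon$ after at most*
$$1+\log_2\frac{\chi^4\langle X^0,S^0\rangle}\varepsilon$$
*outer iterations. Each outer iteration uses*

- $\mathcal O(\log^2n\log\log n)$ *factorizations;*
- $\mathcal O(\sqrt m\log^{13}n)$ *back-solves;*
- $\mathcal O(\sqrt m\log^9n)$ *inner iterations, each with one approximate convex minimization in $\mathcal O(\sqrt m\log^9n)$ variables that uses only stored data.*

*Proof.* The initial triple satisfies $\sum_e\|B_1(e)\|^2=m^2$, so it is a frame. When $S^0$ is scaled to $I$, we have $U_1U_1^T\succeq mI$. Hence $\sum_e\|H(e)\|^2\le1$, and the frame covers $S^0$. The relations (4.2) hold with $u=m\chi/\kappa\le\chi$.

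By Lemma 5.4, after at most $\log_2\chi$ outer iterations we have $u\le32D$, and this inequality persists. These iterations multiply $\mu$ by at most $\chi^3$. Every later iteration halves $\mu$. This gives the bound on the number of outer iterations.

An outer iteration makes at most $R$ extensions and $RN$ inner iterations. The restriction of $f_k$ to $\mathcal U$, and its gradient on $\mathcal U$, are computed from the stored matrices $H(x)$ for a basis of $\mathcal U$. The full gradient costs one back-solve, and Proposition 3.6 costs $\mathcal O(l^4)$ more per step. Also $\dim\mathcal U\le N(2l^2+2)$. The counts now follow from Lemma 3.3 and (4.1). □

**Corollary 5.6.** *Suppose in addition, as for the large-update method of [21], that $\sum_i\psi(t_i)\le\tau=\mathcal O(n)$. Here $\psi$ is the kernel (1.1) and $t_i=\sqrt{\lambda_i(X^0S^0)}$. For $\varepsilon\le1$, Algorithm 2 needs*
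$$\mathcal O\Big(\log^2n\,\log\log n\,\log\frac n\varepsilon\Big)\ \text{factorizations and}\quad\mathcal O\Big(\sqrt m\,\log^{13}n\,\log\frac n\varepsilon\Big)\ \text{back-solves}.$$

*Proof.* Since $\coth t\ge1/t$, we have $\psi(t)\ge t^2/3+1/t-2$. Hence $\langle X^0,S^0\rangle\le3(\tau+2n)$ and $1/t_i\le\tau+2n$. Thus $\chi\le3(\tau+2n)^3$, and Theorem 5.5 applies. □

It remains to bound the work done on stored data.

**Proposition 5.7.** *If $\chi=n^{\mathcal O(1)}$, then all the work of an outer iteration other than its factorizations takes $\tilde{\mathcal O}(mn^3+m^{3/2}n^2)$ operations.*

*Proof.* Let $d=\dim\mathcal U=\tilde{\mathcal O}(\sqrt m)$. By Lemmas 5.1 and 5.4, the set $\{f_k\le3\nu\}$ lies in a ball of radius $n^{\mathcal O(1)}$. Within distance $1/(2\eta)$ of this set,
$$V_k\succeq S'+0.005I,\qquad\mathrm{tr}\,e^{-\eta S_k}\le6\eta n\kappa.$$
So the Hessian of $f_k$ has norm $\mathcal O(\eta^2\kappa)$ there. It therefore suffices to minimize $f_k$ on $\mathcal U$ to within $n^{-\mathcal O(1)}$, keeping $\tilde y_k$ if it is better. The points of this accuracy contain a ball of $\mathcal U$ of radius $n^{-\mathcal O(1)}$.

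When the ratio of these two radii is $n^{\mathcal O(1)}$, Vaidya's cutting plane method [23] needs $\tilde{\mathcal O}(d)$ oracle calls and $\tilde{\mathcal O}(d^4)$ further operations. An oracle call returns a value and a gradient, or a hyperplane separating the point from the domain. It costs $\mathcal O(n^3+dn^2)$.

A step of Proposition 3.6 uses $\tilde{\mathcal O}(N)$ products, and $\tilde{\mathcal O}(N^2)$ sums and inner products, of matrices of order $n$. It also uses $\tilde{\mathcal O}(1)$ spectral decompositions of order $N$ and $\tilde{\mathcal O}(1)$ back-solves.

Since $m<n^2$, an inner iteration costs $\tilde{\mathcal O}(\sqrt m\,n^3+mn^2)$ in total. There are $\tilde{\mathcal O}(\sqrt m)$ of them per outer iteration. □

## 6 Conclusions and Future Works

Under the starting assumption of [21], we have reduced the number of Newton matrices for SDP from $\mathcal O(n^{3/4}\log\frac n\varepsilon)$ to $\mathcal O(\log^2n\log\log n\log\frac n\varepsilon)$. The number of back-solves matches, up to logarithmic factors, the number of Newton steps given by the matrix Lee–Sidford barrier. The result is a worst-case bound with large constants and logarithmic factors, and we report no numerical tests.

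Three questions remain open. Can a constant number of factorizations per update give the same number of back-solves? Can explicit steps replace the subspace minimizations? Does the result extend to all symmetric cones?
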